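\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Quantum Non-Identical Mean Estimation by Unitary Circuits:\\ Tight Sample--Space Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much workspace a unitary quantum algorithm needs to estimate a mean from $T$ non-identical state-preparation oracles, each queried a constant number $m$ of times on a fixed schedule. Suppose that the random variables lie in $[0,1]$ with variance at most $\sigma^2$, the accuracy is $\eps\le\sigma/20$, and a sample carries $n\ge4\log(1/\eps)$ garbage qubits. For $m\in\{2,3\}$ and $S$ clean qubits, where $S$ is at least a constant multiple of $n$, the optimal number of oracles is
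\[
T=\Theta\Bigl(\min\Bigl\{\frac{\sigma^2}{\eps^2},\frac1\eps\Bigr\}+\frac{n\sigma^2}{S\eps^2}\Bigr).
\]
For $m\ge4$ the second term disappears, so a fourth query can save exponential space. For $m=1$ there is no speed-up, and $\Omega(n\sigma^2/\eps^2)$ qubits are necessary unless $T$ is exponential in $n$. If all oracles prepare the same state, however, the displayed trade-off holds already for $m=1$. Hu et al.\ based their no-speed-up theorem for small workspace on this class of oracles, and our result shows exactly how far their workspace hypothesis can be relaxed on it. The trade-offs rest on a Fourier-analytic argument: for a suitable family of random oracles, the state of an $S$-qubit circuit is concentrated on modes that involve $O(S/n)$ of them.
\end{abstract}

\section{Introduction}

Estimating the mean of a random variable with variance $\sigma^2$ to accuracy $\eps$ takes $\Theta(\sigma^2/\eps^2)$ classical samples. A quantum computer needs only $O(\sigma/\eps)$ calls to a unitary that prepares a sample coherently and to its inverse \cite{bhmt,montanaro,ko}. The algorithms achieving this call the same unitary throughout.

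Hu, Li, Wang, Xue, Zhang, and Zhong \cite{hu} asked what remains of the speed-up when the unitary keeps changing. In their model there are $T$ oracles with nearly the same mean, and each can be called at most $m$ times. The oracles may differ in the distribution, in the garbage attached to a sample, and in their action on states orthogonal to $\ket\zero$. For variables in $[0,1]$ and $m=\Omega(\log(1/\eps))$, they give an algorithm with $T=O(1/\eps)$, and they prove a lower bound $T=\Omega(1/(\eps m^2))$ \cite[Theorems 1.1 and 1.3]{hu}.

Their remaining result involves a second resource. It states that a unitary algorithm with $m=1$ needs $T=\Omega(\sigma^2/\eps^2)$, \emph{provided that its workspace is sufficiently smaller than the query register} \cite[Theorem 1.2]{hu}. The argument uses oracles that all prepare the same state. One might expect the hypothesis on the workspace to be an artifact, since ordinary amplitude estimation needs only $O(\log(1/\eps))$ extra qubits. We show that the complexity does depend on the workspace, and we determine the dependence for every constant $m$.

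\subsection{Contributions}

We use the model of \cite[Section 4.1]{hu}: an algorithm is a unitary circuit with a fixed query schedule, measured at the end. Let $S$ be its number of clean qubits, including the query register, and let $n$ be the number of garbage qubits in a sample. Throughout, the variables lie in $[0,1]$ and have variance at most $\sigma^2$, and we assume
\begin{equation}\label{eq:standing}
\sigma\le\tfrac12,\qquad 0<\eps\le\sigma/20,\qquad n\ge4\log(1/\eps).
\end{equation}
The small-workspace theorem of \cite{hu} requires a comparable lower bound on the size of the query register. We write
\[
N=\sigma^2/\eps^2,\qquad N_0=\min\{N,1/\eps\}.
\]

\begin{theorem}[Summary of Sections \ref{sec:upper} and \ref{sec:lower} for general oracles]\label{thm:main}
Under \eqref{eq:standing}, there is a constant $C$ such that the following holds for unitary algorithms solving the quantum non-identical mean estimation problem.
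\begin{itemize}
\item If $m=1$, then $T=O(N)$ and $S=O(nN)$ suffice. Every algorithm has $T=\Omega(N)$, and every algorithm with $T\le2^{n/2-11}$ has $S=\Omega(nN)$.
\item If $m\in\{2,3\}$, then for every $S\ge Cn$ the optimal number of oracles is $\Theta(N_0+nN/S)$.
\item If $m\ge4$ is a constant, then for every $S\ge Cn$ the optimal number of oracles is $\Theta(N_0)$.
\end{itemize}
\end{theorem}

For example, take $\sigma=1/2$ and $n=\lceil4\log(1/\eps)\rceil$. With four queries per oracle, $O(1/\eps)$ samples and $O(n)$ qubits suffice. With three, the same sample complexity requires $\Theta(n/\eps)=2^{\Theta(n)}$ qubits. Thus the condition $m=\Omega(\log(1/\eps))$ in \cite{hu} can be lowered to $m=4$ in small space, and no further.

We call a sequence of oracles \emph{common-state} if they all prepare the same state from $\ket\zero$.

\begin{theorem}[Summary of Sections \ref{sec:upper} and \ref{sec:lower} for common-state oracles]\label{thm:common}
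Assume \eqref{eq:standing}. For common-state oracles, $m=1$, and every $S\ge Cn$, the optimal number of oracles for a unitary algorithm is $\Theta(N_0+nN/S)$.
\end{theorem}

So on these oracles the classical bound $\Omega(\sigma^2/\eps^2)$ holds precisely when $S=O(n)$ or $\sigma^2=O(\eps)$. For constant $\sigma$ and a large workspace, a single query per oracle gives the full quadratic speed-up. Table \ref{tab} summarizes both theorems.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Oracles & $m$ & Optimal $T$ & Least $S$ allowing $T=O(1/\eps)$\\
\midrule
general & $1$ & $\Theta(1/\eps^2)$, with $S=\Theta(n/\eps^2)$ & none\\
common-state & $1$ & $\Theta(1/\eps+n/(S\eps^2))$ & $\Theta(n/\eps)$\\
general & $2,3$ & $\Theta(1/\eps+n/(S\eps^2))$ & $\Theta(n/\eps)$\\
general & constant $\ge4$ & $\Theta(1/\eps)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\caption{Unitary algorithms for $\sigma=1/2$, $n\ge4\log(1/\eps)$, and $S\ge Cn$.}\label{tab}
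\end{table}

The proof of the small-workspace theorem in \cite{hu} invokes a lower bound for parallel counting due to Burchard \cite{burchard}. Oshio, Wada, and Yamamoto \cite{owy} have since identified an error in the derivation of that bound. We do not use it, so Theorem \ref{thm:common} also gives an independent proof of the small-workspace conclusion under \eqref{eq:standing}.

\subsection{Techniques}

\subsubsection{Upper Bound}

The algorithm of \cite{hu} spends logarithmically many queries on each oracle to remove its garbage. With two queries we cannot remove the garbage, but we can make it the same in both branches of a control qubit. The control then acquires a phase proportional to the mean and stays coherent. This is in the spirit of error-corrected metrology \cite{zzpj} and of the Heisenberg-limited estimation of measurement devices \cite{ji}.

The garbage still has to be stored. A step of strength $\theta$ gives a signal proportional to $\theta$, but leaves garbage only with probability $O(\theta^2\sigma^2)$. Accuracy $\eps$ therefore costs about $1/(\theta\eps)$ steps and $\theta\sigma^2/\eps$ garbage registers. Varying $\theta$ gives the trade-off. With four queries we run one branch forward and the other backward, and the garbage cancels.

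\subsubsection{Lower Bound}

Our hard oracles contain vectors with independent random phases, and we expand the final state in a Fourier series in these phases. This viewpoint underlies compressed oracles \cite{zhandry19}, which Tang and Wright \cite{tw} applied to amplitude estimation without inverses. The proof has two steps.

First, a hybrid argument in the style of \cite{bbbv} shows that a circuit can rarely \emph{absorb} random vectors of $\ell$ oracles. We apply this to the inverse circuit and take a trace. It follows that a circuit with $S$ clean qubits can rarely \emph{retain} random vectors of more than $O(S/n)$ oracles. Hence the influences $q_t$ of the oracles on the final state sum to $O(S/n)$.

Second, if oracle $t$ is queried at most three times, then the state averaged over its phases is an affine function of its mean. A line segment in the unit ball whose midpoint is near the sphere must be short. So oracle $t$ contributes only $O(\sqrt{q_t})$ to the part of the signal that can add up coherently, and the total signal is $O(\sqrt{TS/n})$. For four queries the average is quadratic, and this step fails.

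The closest earlier space bound is due to Zhandry \cite{zhandry24}. He designed an oracle problem that forces a time-efficient unitary algorithm to store a random by-product at every step, as a barrier to removing intermediate measurements. The idea that such by-products occupy space is his. In mean estimation no particular by-product is forced, and the task is to bound the information gained in terms of how many are kept. Recent space bounds for problems with short outputs \cite{hhl,mz} concern queries to fixed classical functions.

\subsection{Organization}

Section \ref{sec:prelim} fixes the model and collects tools. Section \ref{sec:upper} contains the algorithms and Section \ref{sec:lower} the lower bounds. Three auxiliary proofs appear in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Logarithms are binary, $[T]=\{1,\dots,T\}$, and $\ii=\sqrt{-1}$. The all-zero state of any register is $\ket\zero$. To \emph{clip} a number to an interval is to replace it by the nearest point of the interval.

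\subsection{Input Model}

The query register $Q$ consists of $n$ garbage qubits and a value register of at most $n$ qubits. Basis states of the value register name numbers in $[0,1]$. These include $0$, named by the all-zero string, and every power of two in $[\eps,1]$. As in \cite{hu}, an \emph{oracle for $X$} is any unitary $O$ on $Q$ with
\[
O\ket\zero=\sum_x\sqrt{\Pr[X=x]}\,\ket{\psi_x}\ket x
\]
for some unit vectors $\ket{\psi_x}$. Fix a constant $c\in[0,1)$. The constants in our upper bounds, including $C$, may depend on $c$.

\begin{task}[Quantum non-identical mean estimation, after {\cite[Task 2.4]{hu}}]\label{task}
Let $O_1,\dots,O_T$ be oracles for variables $X_t\in[0,1]$ of variance at most $\sigma^2$. Their means satisfy $|\mu_t-\mu|\le c\eps$ for some $\mu\in[0,1]$. A query to $O_t$ is an application of $O_t$ or $O_t^\dagger$, possibly controlled. Using at most $m$ queries to each oracle, output a number within $\eps$ of $\mu$ with probability at least $2/3$. In the \emph{common-state} version it is also promised that $O_1\ket\zero=\dots=O_T\ket\zero$.
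\end{task}

\subsection{Space-Bounded Quantum Query Algorithms}

\begin{definition}
An \emph{algorithm with space $S$} starts with $S$ qubits in the state $\ket\zero$, among them $Q$, and any number of maximally mixed qubits. It alternates arbitrary input-independent unitaries with queries and ends with a measurement. The sequence of queries is fixed in advance and may interleave the oracles in any order.
\end{definition}

Our lower bounds hold in this generality, even when all $X_t$ have the same distribution. Our algorithms use no mixed qubits and no controlled queries, and they visit the oracles in turn.

\begin{remark}
A measurement or reset of one qubit can be simulated with one more clean qubit. So the lower bounds also apply to circuits with these operations and a fixed query schedule, if $S$ counts the clean qubits together with the measurements and resets.
\end{remark}

\subsection{Quantum Subroutines and Polynomial Inequalities}

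The next two lemmas are proved in Appendix \ref{app:upper}. Both use the counter trick of Low and Wiebe \cite{lw}.

\begin{lemma}[Phase read-out]\label{lem:readout}
Let $M$ be a power of two. For $t\in[L]$ and $0\le s<M$, let $G_{t,s}$ be unitaries on a register $R$ such that, for some real $\lambda$ and all $s$,
\[
\Bigl|\prod_{t=1}^L\bra\zero G_{t,s}\ket\zero-e^{\ii s\lambda}\Bigr|\le10^{-4}.
\]
There is a unitary circuit that applies each $\sum_s\kb ss\otimes G_{t,s}$ once and writes a counter and an estimate into $O(\log(ML))$ further qubits. With probability at least $0.95$, the counter is zero and the estimate is within $200/M$ of $\lambda$ modulo $2\pi$. Whenever the counter is zero, $R$ is in the state $\ket\zero$.
\end{lemma}

\begin{lemma}[Sparse tape]\label{lem:tape}
Suppose that a unitary circuit has a tape of $L$ cells of $w$ qubits each, initially zero, and touches it only by swapping a register $R$ with cells $1,\dots,L$, once each and in this order. For every integer $K\ge1$, the tape can be replaced by $O(K(w+\log L))$ qubits, without changing the queries, so that every event $\mathcal E$ concerning the final measurement of the other registers satisfies
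\[
\Pr\nolimits_{\mathrm{new}}[\mathcal E]\ge\Pr\nolimits_{\mathrm{old}}[\mathcal E\text{ and fewer than $K$ cells are nonzero}].
\]
\end{lemma}

\begin{lemma}[Markov's and Bernstein's inequalities; see \cite{be}]\label{lem:poly}
A polynomial $P\colon[0,1]\to[0,1]$ of degree at most $m$ satisfies $|P'|\le m^2$ on $[0,1]$. A trigonometric polynomial $f$ of degree at most $D$ with coefficients in a Hilbert space satisfies $\sup\|f'\|\le D\sup\|f\|$.
\end{lemma}

The vector-valued statement follows from the scalar one by taking inner products.

\section{Upper Bound}\label{sec:upper}

For $m=1$ and general oracles, we prepare $O(N)$ samples, swap each into a fresh register, and output the average of the measured values. By Chebyshev's inequality this solves Task \ref{task} in space $O(nN)$.

The other algorithms are built from \emph{pairs}. A pair is a query $O$ followed by a query $O'^\dagger$, where $O\ket\zero=O'\ket\zero$. If $m\ge2$, one oracle supplies a pair. For common-state oracles and $m=1$, two consecutive oracles supply a pair. In this section $X_t$ and $\mu_t$ refer to the $t$-th pair used by a procedure.

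\subsection{A Coarse Estimate}

We first match the classical sample complexity in small space. The method is to estimate the overlap of a short evolution, as in Knill, Ortiz, and Somma \cite{kos}.

\begin{lemma}\label{lem:coarse}
For $\eta\in[\eps,1]$, there is a circuit with $O(1+\sigma^2/\eta^2)$ pairs and space $O(n)$ that computes a counter and a number $\nu\in[0,1]$. With probability at least $0.95$, the counter is zero and $|\nu-\mu|\le\eta$. Whenever the counter is zero, $Q$ is in the state $\ket\zero$.
\end{lemma}

\begin{proof}
Let $M$ be the least power of two with $200/M\le(1-c)\eta$, and let $L=\lceil5000M^2\sigma^2\rceil$. Let $G_{t,s}$ apply the phase $e^{\ii sx/L}$ to the value $x$ between the two queries of the $t$-th pair. By Taylor's theorem, $\bra\zero G_{t,s}\ket\zero=\E e^{\ii sX_t/L}$ is within $s^2\sigma^2/(2L^2)$ of $e^{\ii s\mu_t/L}$. All these numbers have modulus at most one, so their product is within $M^2\sigma^2/(2L)\le10^{-4}$ of $e^{\ii s\lambda}$, where $\lambda=L^{-1}\sum_t\mu_t\in[0,1]$.

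Apply Lemma \ref{lem:readout}, take the representative of the estimate in $[-\pi,\pi)$, and clip it to $[0,1]$. The error is at most $(1-c)\eta+c\eps\le\eta$. Finally, $\log(ML)=O(n)$ by \eqref{eq:standing}.
\end{proof}

Taking $\eta=\eps$ proves the remaining upper bounds in Theorems \ref{thm:main} and \ref{thm:common} when $\sigma^2\le\eps$, because then $N_0=N$. For the rest of this section let $\sigma^2>\eps$, so that $N_0=1/\eps$.

\subsection{Mean Estimation with Pairs of Queries}

Let $R$ consist of $Q$ and one ancilla qubit.

\begin{lemma}\label{lem:step}
Let $\nu,\theta\in[0,1]$ and $\omega=2\theta\sqrt{1-\theta^2}$. There are circuits $W_0,W_1$ on $R$ that use one pair each and differ only in their non-query gates. If the pair encodes $X$ and $y=\E X-\nu$, then
\begin{align}
\bigl|\bra\zero W_1^\dagger W_0\ket\zero-e^{\ii\omega y}\bigr|&\le4\theta^2y^2,\label{eq:phase}\\
1-|\bra\zero W_\beta\ket\zero|^2&\le2\theta^2(\sigma^2+y^2)\qquad(\beta=0,1).\label{eq:leak}
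\end{align}
\end{lemma}

\begin{proof}
Put $\bar\theta=\sqrt{1-\theta^2}$. The circuit $W_\beta$ has five steps.
\begin{enumerate}
\item Apply $O$.
\item Controlled on the value $x$, map the ancilla state $\ket0$ to the unit vector
\[
\bar\theta\ket0+(-1)^\beta\theta\Bigl(\ii(x-\nu)\ket0+\sqrt{1-(x-\nu)^2}\ket1\Bigr).
\]
\item Apply $O'^\dagger$.
\item If $\beta=1$, negate every basis state of $R$ other than $\ket\zero$.
\item Rotate the ancilla so that $\bar\theta\ket0+\theta\ket1$ goes to $\ket0$.
\end{enumerate}
On input $\ket\zero$, the state after step 3 is $\bar\theta\ket\zero+(-1)^\beta\theta(\ii y\ket\zero+\ket\zeta)$. Here $\ket\zeta$ is orthogonal to $\ket\zero$, has squared norm $1-y^2$, and does not depend on $\beta$. After step 4 the state is
\[
\bigl(\bar\theta+(-1)^\beta\ii\theta y\bigr)\ket\zero+\theta\ket\zeta .
\]
Hence
\[
\bra\zero W_1^\dagger W_0\ket\zero=(\bar\theta+\ii\theta y)^2+\theta^2(1-y^2)=1+\ii\omega y-2\theta^2y^2.
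\]
This is within $2\theta^2y^2+\omega^2y^2/2\le4\theta^2y^2$ of $e^{\ii\omega y}$, which proves \eqref{eq:phase}.

The component of $\ket\zeta$ along $\ket\zero_Q\ket1$ is $\E\sqrt{1-(X-\nu)^2}\ge1-\sigma^2-y^2$. Therefore
\[
\operatorname{Re}\bra\zero W_\beta\ket\zero\ge\bar\theta^2+\theta^2(1-\sigma^2-y^2)=1-\theta^2(\sigma^2+y^2).
\]
Now \eqref{eq:leak} follows from $1-|z|^2\le2(1-\operatorname{Re}z)$.
\end{proof}

Algorithm \ref{alg} uses this step to halve the error repeatedly, with the repetition schedule of robust phase estimation \cite{kly}. We describe it with a full tape, which we compress afterwards. Outcomes are never actually measured along the way. They stay in their qubits, and later gates are controlled on them.

\begin{algo}[Mean estimation with parameter $1\le\kappa\le\sigma^2/\eps$]\label{alg}
Set
\[
\gamma=\frac{1-c}{144},\quad \theta=\frac{\gamma\eps\kappa}{\sigma^2},\quad \omega=2\theta\sqrt{1-\theta^2},\quad J=\Bigl\lceil\frac{\log\kappa}2\Bigr\rceil,\quad \eta_j=2^{J-j}\eps.
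\]
\begin{enumerate}
\item Compute $\nu_0$ by Lemma \ref{lem:coarse} with $\eta=\eta_0$.
\item For $j=0,\dots,J-1$, let $L_j=\lfloor1/(2\omega\eta_j)\rfloor$ and $r_j=\lceil10(J-j)/\gamma^2\rceil$, and do the following.
\begin{enumerate}
\item Run $r_j$ trials. In a trial, put a fresh qubit $\beta$ in the state $(\ket0+\ket1)/\sqrt2$. Repeat $L_j$ times: apply $W_\beta$ with $\nu=\nu_j$ and a new pair, and swap $R$ with the next tape cell. The outcome of the trial is the value $\pm1$ of the observable $\ii\kb01-\ii\kb10$ on $\beta$.
\item Clip the average outcome to $[-\sin1,\sin1]$ and call it $Z_j$. Let $\nu_{j+1}$ be $\nu_j+\arcsin(Z_j)/(\omega L_j)$, clipped to $[0,1]$.
\end{enumerate}
\item Output $\nu_J$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:pairs}
Assume \eqref{eq:standing} and $1\le\kappa\le\sigma^2/\eps$. Task \ref{task} with $m\ge2$, and its common-state version with $m=1$, can be solved with $T=O(N/\kappa)$ and $S=O(\kappa n)$.
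\end{theorem}

Choosing $\kappa=\min\{S/(Cn),\sigma^2/\eps\}$ gives $T=O(N_0+nN/S)$.

\begin{proof}
We have $\theta\le\gamma$, $\theta\le\omega\le2\theta$, and $\eps\sqrt\kappa\le\eta_0\le2\eps\sqrt\kappa\le\sigma$. In particular $L_j\ge1/(4\omega\eta_j)$.

\emph{Accuracy.} Suppose that the counter in step 1 is zero and that $|\nu_j-\mu|\le\eta_j$. The numbers $y_t=\mu_t-\nu_j$ in round $j$ then satisfy $|y_t|\le2\eta_j$. Given the earlier outcomes, the trials of this round are independent. The expected outcome of a trial is the imaginary part of the product of its $L_j$ overlaps $\bra\zero W_1^\dagger W_0\ket\zero$. By \eqref{eq:phase}, it is within $16\theta^2\eta_j^2L_j\le8\gamma$ of $\sin(\omega\sum_ty_t)$. The argument of the sine lies in
\[
\mathcal I=\omega L_j\,[\mu-\nu_j-c\eps,\ \mu-\nu_j+c\eps]\subseteq[-1,1].
\]
By Hoeffding's inequality, $Z_j$ is within $9\gamma$ of the interval $\sin\mathcal I$, except with probability $2e^{-5(J-j)}$. Since $\arcsin$ is $2$-Lipschitz on $[-\sin1,\sin1]$, we obtain
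\[
|\nu_{j+1}-\mu|\le c\eps+\frac{18\gamma}{\omega L_j}\le c\eps+72\gamma\eta_j=c\eps+(1-c)\eta_{j+1}\le\eta_{j+1}.
\]
Thus step 1 and all rounds succeed with probability at least $0.9$, and then $|\nu_J-\mu|\le\eps$.

\emph{Samples.} Step 1 uses $O(N/\kappa)$ pairs. Step 2 uses
\[
\sum_jr_jL_j=O\Bigl(\frac1{\theta\eps}\sum_{h\ge1}h2^{-h}\Bigr)=O\Bigl(\frac1{\theta\eps}\Bigr)=O(N/\kappa).
\]

\emph{Space.} In a round preceded only by successes, \eqref{eq:leak} shows that each cell is nonzero with probability at most $2\theta^2(\sigma^2+4\eta_j^2)\le10\theta^2\sigma^2$. The expected number of nonzero cells produced in such rounds is therefore $O(\theta\sigma^2/\eps)=O(\kappa)$. For a suitable $K=O(\kappa)$, this number reaches $K$ with probability at most $0.05$. So with probability at least $0.85$, the output is correct and fewer than $K$ cells are nonzero.

Lemma \ref{lem:tape} now replaces the tape by $O(\kappa n)$ qubits. Step 1 takes $O(n)$ qubits, and the outcomes take $\sum_jr_j=O(J^2)=O(\kappa)$ qubits. The numbers $\nu_1,\dots,\nu_J$ are functions of these registers and need no storage of their own.
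\end{proof}

\subsection{Mean Estimation with Four Queries per Oracle}

\begin{theorem}\label{thm:four}
Under \eqref{eq:standing}, Task \ref{task} with $m\ge4$ can be solved with $T=O(1/\eps)$ and $S=O(n)$.
\end{theorem}

\begin{proof}
Let $M$ be the least power of two with $200/M\le(1-c)\eps$, and let $\eta=(8\cdot10^4M)^{-1/2}$. If $\eta<\eps$, then $\eps=\Omega(1)$ and Lemma \ref{lem:coarse} with accuracy $\eps$ suffices. Otherwise, use that lemma to find $\nu$ within $\eta$ of $\mu$, at a cost of $O(M)$ oracles.

For $0\le s<M$, choose $\theta_s\in[0,2^{-1/2}]$ with $2\theta_s\sqrt{1-\theta_s^2}=s/M$. For each of $M$ new oracles, let $G_{t,s}=W_1^\dagger W_0$ with parameters $\nu$ and $\theta_s$. This takes four queries, whose order does not depend on $s$. Since $|\mu_t-\nu|\le2\eta$, inequality \eqref{eq:phase} gives
\[
\Bigl|\prod_{t=1}^M\bra\zero G_{t,s}\ket\zero-e^{\ii s\lambda}\Bigr|\le8M\eta^2=10^{-4},\qquad\lambda=\frac1M\sum_t\mu_t-\nu\in[-1,1].
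\]
Lemma \ref{lem:readout} estimates $\lambda$ within $(1-c)\eps$. Adding $\nu$ gives an estimate within $\eps$ of $\mu$, with overall probability at least $0.9$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\subsection{The Hard Oracles}\label{sec:hard}

Let $d=2^{n-2}$, and let $b\in[\eps,1]$ be a power of two. Choose disjoint sets $B_0,B_1,B_2$ of $d$ basis states of $Q$, none containing $\ket\zero$. The states in $B_0\cup B_2$ have value $0$, and those in $B_1$ have value $b$. For phases $z=(z_j)$ indexed by $B=B_0\cup B_1\cup B_2$ and an angle $a$, put
\begin{gather*}
\ket{g_r}=\frac1{\sqrt d}\sum_{j\in B_r}z_j\ket j,\qquad \Pi=\kb\zero\zero+\sum_{r=0}^2\kb{g_r}{g_r},\\
\ket\psi=\cos a\ket{g_0}+\sin a\ket{g_1},\qquad\ket\chi=-\sin a\ket{g_0}+\cos a\ket{g_1}.
\end{gather*}
Let $O(a,z)$ exchange $\ket\zero$ with $\ket\psi$ and $\ket{g_2}$ with $\ket\chi$:
\begin{equation}\label{eq:oracle}
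O(a,z)=I-\Pi+\kb\psi\zero+\kb\zero\psi+\kb\chi{g_2}+\kb{g_2}\chi.
\end{equation}
This is a Hermitian unitary with $\|\partial_aO\|=1$. For $a\in[0,\pi/2]$ it is an oracle for a variable in $\{0,b\}$ with mean $b\sin^2a$. We may also write
\begin{equation}\label{eq:signs}
O(a,z)=I-\Pi+H_1\cos a+H_2\sin a,
\end{equation}
where $H_1=\kb{g_0}\zero+\kb{g_1}{g_2}+\mathrm{h.c.}$ and $H_2=\kb{g_1}\zero-\kb{g_0}{g_2}+\mathrm{h.c.}$ Negating $g_0$ and $g_2$ negates $H_1$ and fixes $\Pi$ and $H_2$. Negating $g_1$ and $g_2$ negates $H_2$ and fixes $\Pi$ and $H_1$. We call these two maps the \emph{sign symmetries}.

Take $O_t=O(a_t,z_t)$. The phases $z_{t,j}$ with $j$ in a set $F$ are independent and uniform on the unit circle, and the others equal $1$. For the general task we use $F=B$. For the common-state task we use $F=B_2$, so that equal angles give equal states $O_t\ket\zero$.

Fix an algorithm with space $S$, and let $V$ be the unitary that it applies. Purify its mixed qubits with an untouched reference register, and call the initial vector $v$. The final vector $\Psi(a_1,\dots,a_T)=Vv$ is a function of the phases, and for such functions we use the norm $\|f\|_2=(\E_z\|f(z)\|^2)^{1/2}$. Write $\partial_t=\partial/\partial a_t$ and $\Phi(a)=\Psi(a,\dots,a)$.

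A controlled query has the form $I+P\otimes(O-I)$ for a projector $P$. Whenever we replace a controlled query by a difference, a derivative, or a part of one, we tensor the replacement with $P$ without further mention.

\begin{lemma}\label{lem:speed}
Let $b$ be the power of two in $(\sigma,2\sigma]$. If the algorithm solves the task corresponding to $F$, then $\|\Phi'(a)\|_2^2\ge N/900$ for some $a\in[\pi/4,\pi/3]$.
\end{lemma}

\begin{proof}
Every variable in $\{0,b\}$ has variance at most $\sigma^2$. Let $\Delta=\frac12\arcsin(6\eps/b)\le5\eps/\sigma<\pi/12$. The means at the angles $\pi/4$ and $\pi/4+\Delta$ differ by $3\eps$. Hence the probabilities that the output exceeds their midpoint differ by at least $1/3$. This forces $\|\Phi(\pi/4+\Delta)-\Phi(\pi/4)\|_2\ge1/6$, so $\|\Phi'\|_2\ge\sigma/(30\eps)$ somewhere in between.
\end{proof}

\subsection{Small Space Limits the Total Influence of the Oracles}

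Expand $V=\sum_\alpha z^\alpha V_\alpha$ in a Fourier series, where $\alpha=(\alpha_1,\dots,\alpha_T)$ and $\alpha_t\in\mathbb Z^F$. Oracle $t$ is \emph{active} in the mode $\alpha$ if $\alpha_t\ne0$. For $A\subseteq[T]$, let $\mathcal M_-(A)$ be the set of modes in which $\alpha_t$ has a negative entry for every $t\in A$. Define $\mathcal M_+(A)$ in the same way with positive entries.

\begin{lemma}\label{lem:fourier}
If $m\le3$, then for all angles and all $A\subseteq[T]$,
\[
\sum_{\alpha\in\mathcal M_-(A)}V_\alpha^\dagger V_\alpha\preceq\Bigl(\frac{576}d\Bigr)^{|A|}I,\qquad
\sum_{\alpha\in\mathcal M_+(A)}V_\alpha V_\alpha^\dagger\preceq\Bigl(\frac{576}d\Bigr)^{|A|}I.
\]
\end{lemma}

\begin{proof}
For a single oracle, write
\[
O=I+(\ket\psi-\ket\zero)\bra\zero+\sum_{r=0}^2\kb{w_r}{g_r},\qquad\ket{w_r}=(O-I)\ket{g_r}.
\]
Each $\ket{w_r}$ has norm at most $2$. It is a combination of $\ket\zero,\ket{g_0},\ket{g_1},\ket{g_2}$ whose coefficients depend only on $a$, so negative powers of the phases come only from the bras $\bra{g_r}$. For $j\in F\cap B_r$, define
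\[
D_j=d^{-1/2}\bar z_j\kb{w_r}j.
\]
Then $O-D_j$ contains no negative power of $z_j$. Moreover, for every vector $y$,
\begin{equation}\label{eq:D}
\|O-D_j\|\le2,\qquad\sum_{j\in F}\|D_jy\|^2\le\frac4d\|y\|^2.
\end{equation}

Let $\ell=|A|$ and $\mathbf j=(j_t)_{t\in A}\in F^A$. For $A'\subseteq A$, let $V^{A',\mathbf j}$ be the circuit in which every query to an oracle $t\in A'$ is replaced by $O_t-D_{t,j_t}$. Put
\[
\Delta_{\mathbf j}=\sum_{A'\subseteq A}(-1)^{|A'|}V^{A',\mathbf j}.
\]
If $\alpha_{t,j_t}<0$ for all $t\in A$, only $A'=\emptyset$ contributes to the coefficient of $z^\alpha$ in $\Delta_{\mathbf j}$, and that coefficient is $V_\alpha$. Parseval's identity therefore gives, for every fixed vector $y$,
\begin{equation}\label{eq:parseval}
\sum_{\alpha\in\mathcal M_-(A)}\|V_\alpha y\|^2\le\E_z\sum_{\mathbf j}\|\Delta_{\mathbf j}y\|^2.
\end{equation}

The circuit is linear in each of its queries. Telescoping separately over the queries to each $t\in A$ writes $\Delta_{\mathbf j}$ as a sum of at most $3^\ell$ circuits. In each of them, and for each $t\in A$, one query to oracle $t$ becomes $D_{t,j_t}$, its earlier queries are unchanged, and its later queries become $O_t-D_{t,j_t}$.

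Fix the phases and one of these circuits. Run it on $y$, and track the sum of squared norms over all values of the indices $j_t$ encountered so far. The state before $D_{t,j_t}$ does not depend on $j_t$, so by \eqref{eq:D} this step multiplies the sum by at most $4/d$. Each of the at most $2\ell$ other modified queries multiplies it by at most $4$. All remaining steps are unitary, so the final sum is at most $(64/d)^\ell\|y\|^2$. By Cauchy--Schwarz, the right side of \eqref{eq:parseval} is at most $9^\ell(64/d)^\ell\|y\|^2$. This is the first inequality.

Since the oracles are Hermitian, $V^\dagger=\sum_\alpha z^{-\alpha}V_\alpha^\dagger$ is a circuit of the same kind. The first inequality for $V^\dagger$ is the second inequality for $V$.
\end{proof}

Let $k=\lceil2+2S/(n-2)\rceil$. Since $S\ge n$, we have $k=O(S/n)$. Let $P_>$ be the orthogonal projection onto the modes with more than $k$ active oracles. Let $\E_t$ average over the phases of oracle $t$, and define the \emph{influence} of this oracle by
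\[
q_t=\|\Psi-\E_t\Psi\|_2^2=1-\|\E_t\Psi\|_2^2.
\]

\begin{lemma}\label{lem:influence}
If $m\le3$ and $T\le2^{n/2-11}$, then for all real angles,
\[
\|P_>\Psi\|_2^2\le1/T\qquad\text{and}\qquad\sum_tq_t\le k+1.
\]
\end{lemma}

\begin{proof}
The hypothesis gives $576T\le\sqrt d$. By the first inequality of Lemma \ref{lem:fourier} with $|A|=1$, the modes having any negative entry carry total weight $\sum\|V_\alpha v\|^2\le576T/d$.

Every other mode with more than $k$ active oracles lies in $\mathcal M_+(A)$ for some set $A$ of size $k$. Let $\mathcal H$ be the space on which the algorithm acts. Its initial state satisfies $\rho\preceq2^SI/\dim\mathcal H$. Hence the second inequality of Lemma \ref{lem:fourier} gives
\[
\sum_{\alpha\in\mathcal M_+(A)}\|V_\alpha v\|^2
=\sum_{\alpha\in\mathcal M_+(A)}\Tr(V_\alpha\rho V_\alpha^\dagger)
\le\frac{2^S}{\dim\mathcal H}\Tr\sum_{\alpha\in\mathcal M_+(A)}V_\alpha V_\alpha^\dagger
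\le2^S\Bigl(\frac{576}d\Bigr)^k.
\]
The sum over the at most $T^k$ sets $A$ is at most $2^Sd^{-k/2}\le1/d$. Altogether $\|P_>\Psi\|_2^2\le577T/d\le1/T$.

Finally, $q_t$ is the weight of the modes in which $t$ is active. So $\sum_tq_t\le k+T\|P_>\Psi\|_2^2\le k+1$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Under the hypotheses of Lemma \ref{lem:influence}, at every point $a_1=\dots=a_T=a$,
\[
\|\Phi'(a)\|_2\le\Bigl\|\sum_t\E_t\partial_t\Psi\Bigr\|_2+6\sqrt{kT}.
\]
\end{lemma}

\begin{proof}
Since $\Phi'=\sum_t\partial_t\Psi$, we can write
\[
\Phi'=(1-P_>)\sum_t\E_t\partial_t\Psi+(1-P_>)\sum_t(1-\E_t)\partial_t\Psi+P_>\Phi'.
\]
In the second term, the $t$-th summand contributes only to modes in which $t$ is active. Each surviving mode thus receives at most $k$ contributions. By Cauchy--Schwarz, the squared norm of this term is at most $k\sum_t\|\partial_t\Psi\|_2^2\le9kT$.

For the third term, $P_>\Phi(a)$ is a trigonometric polynomial of degree at most $3T$ by \eqref{eq:signs}. Its norm is at most $T^{-1/2}$ for every real $a$. Bernstein's inequality gives $\|P_>\Phi'\|_2\le3\sqrt T$.
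\end{proof}

\subsection{Lower Bound for $m\le3$}

\begin{theorem}\label{thm:three}
Under \eqref{eq:standing}, an algorithm with space $S$ that solves Task \ref{task} with $m\le3$ has $T=\Omega(nN/S)$.
\end{theorem}

\begin{proof}
If $T>2^{n/2-11}$, then $T\ge2^{-11}\eps^{-2}=\Omega(N)$, which suffices because $S\ge n$. So assume otherwise, and take $F=B$.

Fix $t$ and all angles other than $a_t$. Expand each query to $O_t$ by \eqref{eq:signs}. By the sign symmetries, a term survives $\E_t$ only if it has an even number of factors $H_1$ and an even number of factors $H_2$. With at most three queries, its coefficient is $1$, $\cos^2a_t$, or $\sin^2a_t$. Therefore
\[
\E_t\Psi=(1-p)\phi_0+p\phi_1,\qquad p=\sin^2a_t,
\]
where $\phi_0$ and $\phi_1$ are the values at $a_t=0$ and $a_t=\pi/2$. Both have norm at most one, so
\[
1-q_t=(1-p)\|\phi_0\|_2^2+p\|\phi_1\|_2^2-p(1-p)\|\phi_1-\phi_0\|_2^2\le1-p(1-p)\|\phi_1-\phi_0\|_2^2.
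\]
It follows that
\[
\|\E_t\partial_t\Psi\|_2=2\sqrt{p(1-p)}\,\|\phi_1-\phi_0\|_2\le2\sqrt{q_t}.
\]
By Lemma \ref{lem:influence}, $\sum_t\sqrt{q_t}\le\sqrt{(k+1)T}$. Lemma \ref{lem:reduce} then gives $\|\Phi'\|_2^2=O(kT)=O(ST/n)$, and Lemma \ref{lem:speed} completes the proof.
\end{proof}

\subsection{Lower Bounds for $m=1$}

We number the oracles in the order in which they are queried.

\begin{theorem}\label{thm:commonlower}
Under \eqref{eq:standing}, an algorithm with space $S$ that solves the common-state version of Task \ref{task} with $m=1$ has $T=\Omega(nN/S)$.
\end{theorem}

\begin{proof}
As before, we may assume $T\le2^{n/2-11}$. Take $F=B_2$. By \eqref{eq:oracle}, the average of $\partial_aO$ over $g_2$ is $\kb\chi\zero+\kb\zero\chi$. Thus $\E_t\partial_t\Psi=f_t+h_t$, where $f_t$ and $h_t$ are the final vectors when query $t$ is replaced by $\kb\chi\zero$ and by $\kb\zero\chi$, respectively.

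The vectors $f_t$ are orthogonal. Indeed, let $s<t$ and cancel the unitary steps after query $t$ in the inner product of $f_s$ and $f_t$. What remains is a matrix element of $O_t\kb\chi\zero=\kb{g_2}\zero$ between two vectors that do not depend on $z_t$. Its average over $z_t$ is zero. Hence $\|\sum_tf_t\|_2\le\sqrt T$.

The part of $\Psi$ of total degree $+1$ in $z_t$ is obtained by replacing query $t$ with $\kb{g_2}\chi$. It has the same norm as $h_t$, and oracle $t$ is active in all its modes. So $\|h_t\|_2^2\le q_t$, and $\|\sum_th_t\|_2\le\sqrt{(k+1)T}$. Lemmas \ref{lem:reduce} and \ref{lem:speed} now give $kT=\Omega(N)$.
\end{proof}

\begin{theorem}\label{thm:one}
Under \eqref{eq:standing}, an algorithm with space $S$ that solves Task \ref{task} with $m=1$ has $T=\Omega(N)$. If $T\le2^{n/2-11}$, it also has $S=\Omega(nN)$.
\end{theorem}

\begin{proof}
Take $F=B$. From \eqref{eq:oracle},
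\[
O\,\partial_aO=\kb{g_2}\zero-\kb\zero{g_2}+\kb{g_0}{g_1}-\kb{g_1}{g_0},
\]
which has mean zero. The cancellation used in the previous proof shows that the vectors $\partial_t\Psi$ are orthogonal. So $\|\Phi'\|_2^2=\sum_t\|\partial_t\Psi\|_2^2\le T$, and Lemma \ref{lem:speed} gives $T=\Omega(N)$.

By \eqref{eq:signs}, $\Psi=\xi_0+\xi_1\cos a_t+\xi_2\sin a_t$ with $\xi_0,\xi_1,\xi_2$ independent of $a_t$. The sign symmetries of oracle $t$ show that these three vectors are orthogonal and that $\E_t\xi_1=\E_t\xi_2=0$. For $a_t\in[\pi/4,\pi/3]$ we get
\[
\|\partial_t\Psi\|_2^2=\sin^2a_t\|\xi_1\|_2^2+\cos^2a_t\|\xi_2\|_2^2
\le3\bigl(\cos^2a_t\|\xi_1\|_2^2+\sin^2a_t\|\xi_2\|_2^2\bigr)\le3q_t.
\]
If $T\le2^{n/2-11}$, Lemma \ref{lem:influence} gives $\|\Phi'\|_2^2\le3(k+1)=O(S/n)$ on this interval. Lemma \ref{lem:speed} then gives $S=\Omega(nN)$.
\end{proof}

\subsection{Lower Bounds for Unlimited Space}

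It remains to account for the term $N_0$. For general oracles queried in turn, the following is essentially a rescaling of \cite[Theorem 1.3]{hu}. We also need it for interleaved queries and for common-state oracles.

\begin{theorem}\label{thm:floor}
Under \eqref{eq:standing}, and regardless of space, Task \ref{task} requires $T=\Omega(N_0/m^2)$. Its common-state version with $m=1$ requires $T=\Omega(N_0)$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Together with the preceding results, it establishes Theorems \ref{thm:main} and \ref{thm:common}.

\appendix

\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:readout}}

Prepare $M^{-1/2}\sum_s\ket s\ket\zero_R$ and a counter modulo $L+1$, initially zero. Apply the $L$ unitaries in order, and after each one increment the counter if $R$ is nonzero. The counter cannot return to zero once it has been incremented. So the final component with counter zero is
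\[
\frac1{\sqrt M}\sum_s\Bigl(\prod_t\bra\zero G_{t,s}\ket\zero\Bigr)\ket s\ket\zero_R.
\]
Consider the ideal state $M^{-1/2}\sum_se^{\ii s\lambda}\ket s\ket\zero_R$ with counter zero. Its overlap with the final state has modulus at least $1-10^{-4}$, so their trace distance is less than $0.015$.

Finish with an inverse Fourier transform on the first register. By \cite[Theorem 11]{bhmt}, for every integer $h>1$ the ideal state yields an estimate within $2\pi h/M$ of $\lambda$ modulo $2\pi$, with probability at least $1-1/(2(h-1))$. Taking $h=26$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:tape}}

Encode a tape with at most $K$ nonzero cells by the list of their positions and contents, sorted by position. This takes $O(K(w+\log L))$ qubits. At the $t$-th swap, consider the lists $\Lambda$ with fewer than $K$ entries, all at positions before $t$. On the register $R$ and the list, define
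\[
\ket\zero\ket\Lambda\mapsto\ket\zero\ket\Lambda,\qquad
\ket r\ket\Lambda\mapsto\ket\zero\ket{\Lambda,(t,r)}\quad(r\ne\zero).
\]
This map is injective on basis states, so it extends to a permutation. Apply that permutation in place of the swap. Then increment a counter modulo $L+1$, unless the list register holds a list with fewer than $K$ entries.

The counter never returns to zero, and in the original circuit the number of nonzero cells never decreases. By induction, the component with counter zero is always the encoding of the original component with fewer than $K$ nonzero cells. The inequality follows.\qed

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:floor}}

Let $b$ be the largest power of two not exceeding $\min\{1,\sigma^2/(3\eps)\}$, and let $p=3\eps/b$. By \eqref{eq:standing}, $b\ge40\eps$ and $1/p\ge N_0/18$. A variable equal to $b$ with probability $p$ and to $0$ otherwise has mean $3\eps$ and variance at most $3\eps b\le\sigma^2$. The algorithm must distinguish it from the zero variable. Say that the algorithm accepts if its output exceeds $3\eps/2$.

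\paragraph{General oracles.} Use the oracles of Section \ref{sec:hard} with $F=B$. The average acceptance probability has degree at most $2m$ in each pair $(\cos a_t,\sin a_t)$. By the sign symmetries, it is a polynomial of degree at most $m$ in each $p_t=\sin^2a_t$, with values in $[0,1]$ on $[0,1]^T$. Raise the $p_t$ from $0$ to $p$ one at a time. Markov's inequality gives $1/3\le m^2pT$.

\paragraph{Common-state oracles.} We may assume $pT\le1$. Fix $g_0$, with all phases equal to $1$. For the zero variable, let every oracle be
\[
O_*=I-(\ket\zero-\ket{g_0})(\bra\zero-\bra{g_0}),
\]
and let $\Psi_*$ be the final vector. For the other variable, use \eqref{eq:oracle} with $a=\arcsin\sqrt p$, one random $g_1$ shared by all oracles, and an independent random $g_2$ for each. This is a common-state sequence. Its final vector $\Psi$ must satisfy $\|\Psi-\Psi_*\|_2\ge1/6$.

Let $\Pi_2$ project onto the span of $B_2$. For complex $x$, define
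\[
G(x)=I-\kb\zero\zero-\kb{g_0}{g_0}-\kb{g_1}{g_1}-\frac{\Pi_2}d+\bigl(\cos a\ket{g_0}+x\ket{g_1}\bigr)\bra\zero+\kb\zero\psi.
\]
Then $G(\sqrt p)$ is the average of the oracle over $g_2$. The span of $\ket\zero$, the span of $g_0,g_1$, and the orthogonal complement of both have mutually orthogonal images under $G(x)$. Bounding the norm on each gives $\|G(x)\|^2\le1+|x|^2$.

Let $\Psi^x$ be the final vector when every query is replaced by $G(x)$, controlled if the query was, and put $f(x)=\E_{g_1}\langle\Psi_*,\Psi^x\rangle$. Each oracle is queried at most once, so
\[
\|\Psi-\Psi_*\|_2^2=2-2\operatorname{Re}f(\sqrt p).
\]
The polynomial $f$ has modulus at most $(1+1/T)^{T/2}<2$ on the disk $|x|\le T^{-1/2}$. The Schwarz lemma gives $|f(\sqrt p)-f(0)|\le4\sqrt{pT}$.

To estimate $f(0)$, note that
\[
G(0)-O_*=-\kb{g_1}{g_1}-\frac{\Pi_2}d+(\cos a-1)\bigl(\kb{g_0}\zero+\kb\zero{g_0}\bigr)+\sin a\kb\zero{g_1}.
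\]
For a unit vector $y$ independent of $g_1$, we have $\E\|(\bra{g_1}\otimes I)y\|^2\le1/d$. Also $1-\cos a\le p$. Hence $\E\|(G(0)-O_*)y\|\le p+3/\sqrt d$. Telescope $\Psi^0-\Psi_*$, using $O_*$ before the changed query and the contraction $G(0)$ after it. This gives $|f(0)-1|\le T(p+3/\sqrt d)$. Altogether,
\[
\frac1{36}\le8\sqrt{pT}+2pT+\frac{6T}{\sqrt d}.
\]
So $T=\Omega(\min\{1/p,\sqrt d\})$. Since $\sqrt d\ge\eps^{-2}/2$, this is $\Omega(N_0)$.\qed

\begin{thebibliography}{99}

\bibitem{bbbv} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem{be} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{bhmt} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74, 2002.

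\bibitem{burchard} P.~Burchard. Lower bounds for parallel quantum counting. arXiv:1910.04555, 2019.

\bibitem{hhl} Z.~Hao, Z.~Huang, and Q.~Liu. On the need for (quantum) memory with short outputs. arXiv:2602.23763, 2026.

\bibitem{hu} J.~Hu, T.~Li, X.~Wang, Y.~Xue, C.~Zhang, and H.~Zhong. Quantum non-identical mean estimation: Efficient algorithms and fundamental limits. arXiv:2405.12838, 2024.

\bibitem{ji} Z.~Ji, G.~Wang, R.~Duan, Y.~Feng, and M.~Ying. Parameter estimation of quantum channels. \emph{IEEE Transactions on Information Theory}, 54(11):5172--5185, 2008.

\bibitem{kly} S.~Kimmel, G.~H. Low, and T.~J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. \emph{Physical Review A}, 92:062315, 2015.

\bibitem{kos} E.~Knill, G.~Ortiz, and R.~D. Somma. Optimal quantum measurements of expectation values of observables. \emph{Physical Review A}, 75:012328, 2007.

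\bibitem{ko} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In \emph{SODA}, pages 1186--1215, 2023.

\bibitem{lw} G.~H. Low and N.~Wiebe. Hamiltonian simulation in the interaction picture. arXiv:1805.00675, 2018.

\bibitem{mz} F.~Magniez and S.~Zur. Tight time-space lower bounds for collision finding and element distinctness under label symmetry. arXiv:2609.10808, 2026.

\bibitem{montanaro} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proceedings of the Royal Society A}, 471(2181):20150301, 2015.

\bibitem{owy} K.~Oshio, K.~Wada, and N.~Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121, 2025.

\bibitem{tw} E.~Tang and J.~Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787, 2025.

\bibitem{zhandry19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

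\bibitem{zhandry24} M.~Zhandry. The space-time cost of purifying quantum computations. In \emph{ITCS}, 2024. arXiv:2401.07974.

\bibitem{zzpj} S.~Zhou, M.~Zhang, J.~Preskill, and L.~Jiang. Achieving the Heisenberg limit in quantum metrology using quantum error correction. \emph{Nature Communications}, 9:78, 2018.

\end{thebibliography}
\end{document}
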